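# Dynamic Programming for a Robust Leader with Multiple Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous time Stackelberg game of Li, Zhang and Zhu, in which a leader judges each policy by the worst limit of approximate Nash equilibria of her followers. The players control the drift of a common diffusion, and we assume only that the coefficients are bounded and uniformly continuous. We give two characterizations of the leader's value. First, her problem reduces to standard stochastic control problems whose state is a polynomial, describing a set that contains all equilibrium continuation values. Degree $O(\varepsilon^{-3})$ suffices to guarantee, up to $\varepsilon$, her value against $\varepsilon$-equilibria. Second, as a function of a law of Pareto weights, the value satisfies an exact dynamic programming principle. It is the smallest viscosity supersolution of an Isaacs equation on the Wasserstein space, with no penalization parameter. Both results allow lump sum payments and apply to principal-agent problems with multiple agents.

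**Keywords.** Stackelberg games, principal-agent problems, set values, dynamic programming, Wasserstein space, viscosity supersolutions

*2020 AMS Mathematics subject classification:* 91A65, 91A15, 91B43, 49L20, 49L25

## 1 Introduction

A leader commits to a policy $\pi$, and $n$ followers then choose controls $\alpha=(\alpha^1,\dots,\alpha^n)$. Let $J(\pi,\alpha)\in\mathbb R^{n+1}$ be the vector of utilities, with $J_0$ that of the leader, and let $\mathcal E_\varepsilon(\pi)$ be the set of $\varepsilon$-equilibria of the followers. A leader who cannot select the equilibrium faces the problem
$$V_0:=\lim_{\varepsilon\downarrow0}V_\varepsilon,\qquad V_\varepsilon:=\sup_\pi\inf_{\alpha\in\mathcal E_\varepsilon(\pi)}J_0(\pi,\alpha).\tag{1.1}$$

Li-Zhang-Zhu [13] introduced (1.1) for diffusion models with closed loop drift controls. They proved that $V_0$ is a limit of values of penalized zero sum games, which are time inconsistent. They also proposed an HJB equation for such games, under conditions which, as they point out, fail for (1.1). They left the solution of (1.1) open. We solve it here under their standing assumption.

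When the leader selects the equilibrium, the known method is to make the followers' promised utilities a controlled state. See Sannikov [20], Cvitanić-Possamaï-Touzi [4], Élie-Possamaï [5], and Hernández et al. [10]. A vector of promised utilities describes one equilibrium, whereas a robust leader needs control over all of them.

Our first result replaces the promised utilities with a *promised set*. The leader steers a polynomial $\Phi_s$ of degree at most $m$ on $\mathbb R^{n+1}$ by choosing its drift and volatility. Her running reward is computed from the followers' static Hamiltonian game. This is a finite dimensional Markov control problem with one controller.

Theorem 4.1 shows that a nonnegative total reward confines every equilibrium value to $\{\Phi_0\le0\}$. It also shows that every policy, however path dependent, admits such a description with accuracy $\varepsilon$ and degree at most $C\varepsilon^{-3}$. The resulting values $V^m$ satisfy
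$$V_\varepsilon-\varepsilon\le V^m\le V_0\qquad\text{for }m\ge C\varepsilon^{-3}.\tag{1.2}$$
The constant depends only on the dimensions, the horizon and the bounds of the coefficients.

Our second result restores time consistency for $V_0$ itself. Let $\mathbb V(t,x;\pi)$ be the set of limits of $\varepsilon$-equilibrium values for the game started at $(t,x)$. For a law $\mu$ on $\mathbb R^{n+1}$, define
$$V(t,x,\mu):=\sup_\pi\int\min_{y\in\mathbb V(t,x;\pi)}p\cdot y\ \mu(dp),\qquad\text{so that}\quad V_0=V(0,0,\delta_{(1,0,\dots,0)}).\tag{1.3}$$
Theorem 5.2 shows that $V$ satisfies a dynamic programming principle and is the smallest viscosity supersolution of an explicit Isaacs equation. The signed Pareto weights $p$ are moved by the multipliers of the followers' incentive constraints. Their law appears because the leader must use one policy against all selections of equilibria.

Both results rest on Proposition 3.1, which constructs a smooth convex barrier around the followers' set value. We need no compactness of the action sets, no continuity of the static Nash correspondence, and no existence of equilibria. We do not claim that optimal policies exist, that $V_\varepsilon\to V_0$ at any rate, or that the Isaacs equation has a unique solution.

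Several ingredients have earlier sources.

- Sets of equilibrium values were treated recursively by Abreu-Pearce-Stacchetti [1] and Sannikov [19]. The set value used here, and its description as the zero set of an auxiliary control problem, are due to Feinstein-Rudloff-Zhang [7]. Lemma 2.2 follows estimates in [7] and Qiao-Zhang [18].
- Our smoothing is Krylov's shaking of the coefficients [12]. Duality with smooth subsolutions appears in Fleming-Vermes [8], and polynomial barriers in Prajna-Jadbabaie-Pappas [17].
- Pareto weights serve as states for optimistic problems in Marcet-Marimon [14], Mele [15] and Pavoni-Sleet-Messner [16]. See also the moving scalarization of İşeri-Zhang [11].
- Measure valued states for an uninformed player appear in Cardaliaguet-Souquière [2] and Gensbittel-Rainer [9].

None of these works treats a leader who optimizes against the worst equilibrium of a dynamic game.

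Section 2 sets up the model, and Section 3 constructs the barrier. Sections 4 and 5 prove the two main results. Section 6 treats participation constraints, and Section 7 gives examples.

## 2 The model and the followers' set value

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion on $[0,\infty)$, and let $\mathbb F^t$ be the augmented filtration of its increments after $t$. Let $A_0,\dots,A_n$ and $E$ be nonempty Borel subsets of Euclidean spaces. Put $A:=A_1\times\dots\times A_n$ and $N:=n+1$, and index $\mathbb R^N$ by $0,\dots,n$. We abbreviate $\kappa=(t,x,a_0)\in[0,T]\times\mathbb R^d\times A_0$. The following assumption is in force throughout.

**Assumption 2.1.** The functions $b(\kappa,a)\in\mathbb R^d$, $f(\kappa,a)\in\mathbb R^N$ and $g(x,e)\in\mathbb R^N$, where $a\in A$ and $e\in E$, are bounded and uniformly continuous.

We extend $b,f$ to all real times by constant continuation. Constants denoted $C$ depend only on $n,d,T$ and the bounds of $b,f,g$. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$ or $L^q(ds\times d\mathbb P)$, and $z:z':=\operatorname{tr}(z^\top z')$. An infimum or minimum over the empty set is $+\infty$.

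Fix $(t,x)$ and let $X_s:=x+B_s-B_t$. A *policy* $\pi=(\alpha^0,\xi)$ consists of an $A_0$-valued $\mathbb F^t$-progressive process and an $E$-valued $\mathcal F^t_T$-measurable payment. Put $\kappa^\pi_s:=(s,X_s,\alpha^0_s)$. The followers choose an $A$-valued $\mathbb F^t$-progressive process $\alpha$. Let $\mathbb P^{\pi,\alpha}$ have as its density the stochastic exponential of $\int_t^Tb(\kappa^\pi_s,\alpha_s)\cdot dB_s$, and set
$$J(\pi,\alpha):=\mathbb E^{\pi,\alpha}\Big[g(X_T,\xi)+\int_t^Tf(\kappa^\pi_s,\alpha_s)ds\Big].$$
We say $\alpha\in\mathcal E_\varepsilon(\pi)$ if no follower $i$ can raise $J_i$ by more than $\varepsilon$ by changing $\alpha^i$. Problem (1.1) refers to $(t,x)=(0,0)$. When $E$ is a singleton, this is the model of [13, Section 2].

For $z\in\mathbb R^{N\times d}$, define the static payoffs and the static regret:
$$F(\kappa,a,z):=f(\kappa,a)+z\,b(\kappa,a),\qquad r(\kappa,a,z):=\max_{1\le i\le n}\sup_{a_i'\in A_i}\big[F_i(\kappa,(a^{-i},a_i'),z)-F_i(\kappa,a,z)\big].$$
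Then $0\le r\le C(1+|z|)$. We have $J(\pi,\alpha)=Y_t$, where
$$Y_s=g(X_T,\xi)+\int_s^TF(\kappa^\pi_u,\alpha_u,Z_u)du-\int_s^TZ_udB_u.\tag{2.1}$$
The process $Y$ stays in the closed ball $D$ of radius $1+\|g\|_\infty+T\|f\|_\infty$, and $\mathbb E(\int_t^T|Z_s|^2ds)^2\le C$. We refer to [21] for standard BSDE estimates. Denote
$$I(\pi,\alpha):=\mathbb E\int_t^Tr(\kappa^\pi_s,\alpha_s,Z_s)ds.$$

**Lemma 2.2.** If $\alpha\in\mathcal E_\varepsilon(\pi)$, then $I(\pi,\alpha)\le C\varepsilon^{2/3}$. If $I(\pi,\alpha)\le\varepsilon$, then $\alpha\in\mathcal E_{C\varepsilon^{2/3}}(\pi)$.

**Proof.** If $\alpha'$ is a unilateral deviation of follower $i$, Girsanov's theorem gives
$$J_i(\pi,\alpha')-J_i(\pi,\alpha)=\mathbb E^{\pi,\alpha'}\int_t^T\big[F_i(\kappa^\pi_s,\alpha'_s,Z_s)-F_i(\kappa^\pi_s,\alpha_s,Z_s)\big]ds.$$
Let $M$ be the density of $\mathbb P^{\pi,\alpha'}$. Let $\mathcal R_i\ge0$ be the time integral of the supremum of the integrand over $a_i'$. We have $\|\mathcal R_i\|_2+\|M\|_6+\|M^{-1}\|_4\le C$.

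The gain is at most $\mathbb E[M\mathcal R_i]\le(\mathbb E\mathcal R_i)^{2/3}(\mathbb E[M^3\mathcal R_i])^{1/3}$, which proves the second claim. For the first, use a countable dense subset of $A_i$ to choose $\alpha'$ attaining the supremum up to $\varepsilon/T$. Then $\mathbb E[M\mathcal R_i]\le2\varepsilon$, and hence $\mathbb E\mathcal R_i\le(2\varepsilon)^{2/3}(\mathbb E[M^{-2}\mathcal R_i])^{1/3}$. ∎

Following [7], define
$$\mathbb V_\varepsilon(\pi):=\{y:|y-J(\pi,\alpha)|\le\varepsilon\text{ for some }\alpha\in\mathcal E_\varepsilon(\pi)\},\qquad\mathbb V(\pi):=\bigcap_{\varepsilon>0}\mathbb V_\varepsilon(\pi).$$
By Lemma 2.2, $\mathbb V(\pi)$ is the compact set of limits of $J(\pi,\alpha_j)$ along sequences with $I(\pi,\alpha_j)\to0$. The limit in (1.1) is a supremum, so it commutes with the supremum over $\pi$. Thus
$$V_0=\sup_\pi\min_{y\in\mathbb V(\pi)}y_0.\tag{2.2}$$

We next record two stability estimates. Put $\omega(\kappa,\kappa'):=\sup_a|(b,f)(\kappa,a)-(b,f)(\kappa',a)|$. Then
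$$|(F,r)(\kappa,a,z)-(F,r)(\kappa',a,z')|\le C|z-z'|+C\omega(\kappa,\kappa')(1+|z|).\tag{2.3}$$
For $j=1,2$, let $(Y^j,Z^j)$ be square integrable solutions of $dY^j=-(f^j+Z^jb^j)ds+Z^jdB$ on $[t,T']$, where $T'\le T+1$. Assume that $f^j$, $b^j$ and $Y^1_{T'}$ obey the bounds of $f$, $b$ and $g$. The standard $L^2$ estimate and the bound on $\mathbb E(\int|Z^1|^2ds)^2$ give
$$|Y^1_t-Y^2_t|+\|Z^1-Z^2\|_2\le C\big(\|Y^1_{T'}-Y^2_{T'}\|_2+\|f^1-f^2\|_4+\|b^1-b^2\|_4\big).\tag{2.4}$$
Equations with different horizons are compared by extending the shorter one with zero coefficients. We also set
$$\varrho(\pi,\pi'):=\|\omega(\kappa^\pi,\kappa^{\pi'})\|_4+\|g(X_T,\xi)-g(X_T,\xi')\|_4.$$
This tends to zero when $\pi'\to\pi$ in measure.

For $t<T$, call $\pi$ *simple* if $\xi$ is $\mathcal F^t_{T_1}$-measurable for some $T_1<T$. For $t=T$ every policy is simple. There is a sequence of simple policies that is dense for convergence in measure. A simple policy can be used from any initial time $t'$ near $t$: apply the same functional of elapsed time and Brownian increments, extending $\alpha^0$ by a constant if needed.

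For $p\in\mathbb R^N$ and $\lambda\ge1$, denote
$$h^\pi(t,x,p):=\min_{y\in\mathbb V(\pi)}p\cdot y,\qquad h^\pi_\lambda(t,x,p):=\inf_\alpha\big[p\cdot J(\pi,\alpha)+\lambda I(\pi,\alpha)\big].$$

**Lemma 2.3.** (i) $h^\pi_\lambda$ is $C$-Lipschitz in $p$, $h^\pi_\lambda\ge-C|p|$, and $h^\pi_\lambda\uparrow h^\pi$ as $\lambda\uparrow\infty$.

(ii) $|h^\pi_\lambda-h^{\pi'}_\lambda|\le C(\lambda+|p|)\varrho(\pi,\pi')$.

(iii) If $\pi$ is simple at time $t$, there is a bounded modulus $\varpi$, depending on $\lambda$, such that for $t'$ near $t$,
$$|h^\pi_\lambda(t',x',p)-h^\pi_\lambda(t,x,p)|\le(1+|p|)\,\varpi(|t-t'|+|x-x'|).$$

**Proof.** The bounds in (i) hold because $J\in D$, and clearly $h_\lambda^\pi\le h^\pi$. If $\sup_\lambda h^\pi_\lambda<\infty$, then $I\to0$ along near minimizers as $\lambda\to\infty$. Any cluster point $y$ of their values lies in $\mathbb V(\pi)$ and satisfies $p\cdot y\le\sup_\lambda h_\lambda^\pi$. Parts (ii) and (iii) follow from (2.3) and (2.4), which are uniform in $\alpha$. For (iii), first shift both problems to the same initial time. ∎

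## 3 A smooth barrier for the set value

We approximate the path dependence of a policy by iterated time integrals. For $k\ge1$, let $\mathbf X=(X^1,\dots,X^k)$ take values in $(\mathbb R^d)^k$ and solve
$$dX^1_s=dB_s,\qquad dX^{j+1}_s=X^j_s\,ds.$$
Write its drift as $S\mathbf X$, with $S$ a nilpotent matrix, and its generator as $\mathcal G:=\frac12\Delta_{x_1}+\sum_{j<k}x_j\cdot\partial_{x_{j+1}}$. Unless stated otherwise, $\mathbf X_t=\mathbf x^0:=(x,0,\dots,0)$, so that $X^1=X$. For a function $\psi(s,\mathbf x,y)$, denote
$$\mathcal M^z\psi:=(\partial_s+\mathcal G)\psi+z:\partial_{yx_1}\psi+\tfrac12zz^\top:\partial_{yy}\psi.$$

**Proposition 3.1.** Fix $t<T$, $x$, a policy $\pi$, and $\delta\in(0,1)$. There exist $k$, finitely valued Borel maps $\hat a(s,\mathbf x)\in A_0$ and $\hat e(\mathbf x)\in E$, and a smooth function $\psi$ on $[0,T]\times\mathbb R^{kd}\times\mathbb R^N$, with the following properties. Here $\hat\kappa(s,\mathbf x):=(s,x_1,\hat a(s,\mathbf x))$ and $\hat g(\mathbf x):=g(x_1,\hat e(\mathbf x))$.

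(i) The policy $\hat\pi:=(\hat a(\cdot,\mathbf X),\hat e(\mathbf X_T))$ satisfies $\varrho(\pi,\hat\pi)\le\delta^2$.

(ii) We have
$$\delta|y|^2\le\psi\le C\delta^{-1}(1+|y|^2),\qquad|\partial_y\psi|\le C\delta^{-1}(1+|y|),\qquad\partial_{yy}\psi\ge2\delta\,\mathrm{Id}.$$
Every derivative of $\psi$ is $O(1+|y|^2)$ and every derivative of $\partial_y\psi$ is $O(1+|y|)$, uniformly in $(s,\mathbf x)$. The constants in these last two bounds may depend on $\psi$.

(iii) For all $s<T$ and all $\mathbf x,y,a,z$,
$$\mathcal M^z\psi-F(\hat\kappa,a,z)\cdot\partial_y\psi+r(\hat\kappa,a,z)\ge\tfrac\delta2|z|^2.\tag{3.1}$$

(iv) $\psi(t,\mathbf x^0,y)\ge\inf_\alpha\big[I(\pi,\alpha)+(C\delta)^{-1}|y-J(\pi,\alpha)|^2\big]-C\delta$.

(v) $\psi(T,\mathbf x,y)\le C\delta^{-1}|y-\hat g(\mathbf x)|^2+C\delta$.

**Proof.** **Step 1.** The variables $(X^j_s)_{j\ge1}$ determine the integrals of $X$ against all polynomials on $[t,s]$, so they generate $\mathcal F^t_s$. By martingale convergence, $\alpha^0$ and $\xi$ are limits in measure, as $k\to\infty$, of finitely valued Borel functions of $(s,\mathbf X_s)$ and of $\mathbf X_T$.

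Replace the level sets of such a function by compact subsets of nearly full measure. Enlarge these to disjoint bounded neighborhoods with null boundaries, and use a fixed value elsewhere. This gives $\hat a,\hat e$ satisfying (i) and constant outside bounded sets. Moreover, $\hat a$ is locally constant at $(s,\mathbf X_s)$ almost everywhere, and $\hat e$ is locally constant at $\mathbf X_T$ almost surely.

**Step 2.** Let $\eta\in(0,1)$, to be fixed in Step 4. Let $\mathcal N(s,\mathbf x)$ be the set of $\kappa=(s',x',a_0)$ such that $|s'-s|\le\eta$, $|x'-x_1|\le\eta$, and $a_0$ is a value of $\hat a$ on the open $\eta$-ball around $(s,\mathbf x)$. Let $\mathcal N_T(\mathbf x)$ be the set of values of $\hat e$ on the open $\eta$-ball around $\mathbf x$. For $s\in[-1,T]$, define
$$v(s,\mathbf x,y):=\inf_{\kappa,\alpha,\beta}\mathbb E\Big[\int_s^Tr(\kappa_u,\alpha_u,\beta_u)du+\frac1\delta\min_{e\in\mathcal N_T(\mathbf X_T)}|\mathcal Y_T-g(X^1_T,e)|^2\Big].$$
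Here $\mathbf X_s=\mathbf x$, $\mathcal Y_s=y$ and $d\mathcal Y_u=-F(\kappa_u,\alpha_u,\beta_u)du+\beta_udB_u$. The controls are progressive, with $\kappa_u\in\mathcal N(u,\mathbf X_u)$ and $\beta$ square integrable.

Regard controls as functionals of elapsed time and Brownian increments. Record $\kappa_u$ by its displacement from $(u,X^1_u)$ and by a point of the finite range of $\hat a$, which is replaced with $\hat a(u,\mathbf X_u)$ when it is not allowed. The cost is then Borel in the starting point. It is continuous in the control, for convergence in measure and $L^2$ convergence of $\beta$. Hence $v$ is an infimum over a fixed countable family of controls, and is Borel.

At a time $s'\in(s,T]$, switch to the best of the first $j$ controls of this family, and let $j\to\infty$. We obtain, for every control,
$$v(s,\mathbf x,y)\le\mathbb E\Big[\int_s^{s'}r(\kappa_u,\alpha_u,\beta_u)du+v(s',\mathbf X_{s'},\mathcal Y_{s'})\Big].\tag{3.2}$$
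The choice $\beta=0$ gives $0\le v\le C\delta^{-1}(1+|y|^2)$. Since $y$ enters $\mathcal Y_T$ additively, $\sqrt v$ is $\delta^{-1/2}$-Lipschitz in $y$. Thus $|\partial_yv|\le C\delta^{-1}(1+|y|)$.

**Step 3.** Let $\rho$ be a smooth probability density supported in $\{0<\tau<\eta',\ |\mathbf w|<\eta',\ |y'|<\eta'\}$. We take $\eta'\le\eta$ so small that $|(\tau,e^{sS}\mathbf w)|<\eta/2$ on this set for all $s\in[0,T+1]$. Define
$$\psi_0(s,\mathbf x,y):=\int v(s-\tau,\mathbf x-e^{sS}\mathbf w,y-y')\,\rho(\tau,\mathbf w,y')\,d\tau\,d\mathbf w\,dy'.$$
A change of variables puts all derivatives on the kernel. So $\psi_0$ is smooth and nonnegative, and it satisfies the upper bounds in (ii).

Fix $(s,\mathbf x,y)$ with $s<T$, and use constant controls $\alpha=a$ and $\beta=z$. Let $\kappa_u:=\hat\kappa(s,\mathbf x)$ when $(u,\mathbf X_u)$ is within $\eta/2$ of $(s,\mathbf x)$, and $\kappa_u:=\hat\kappa(u,\mathbf X_u)$ otherwise. For each point in the support of $\rho$, the translate
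$$(u-\tau,\ \mathbf X_u-e^{uS}\mathbf w,\ \mathcal Y_u-y')$$
is an admissible trajectory with the same controls and the same running cost. Averaging (3.2) over these translates gives (3.2) for $\psi_0$ along $(\mathbf X,\mathcal Y)$. Apply Itô's formula, divide by $s'-s$, and let $s'\downarrow s$:
$$\mathcal M^z\psi_0-F(\hat\kappa,a,z)\cdot\partial_y\psi_0+r(\hat\kappa,a,z)\ge0.\tag{3.3}$$
Apart from $\frac12zz^\top:\partial_{yy}\psi_0$, all terms grow at most linearly in $z$. Hence $\partial_{yy}\psi_0\ge0$.

**Step 4.** Take any control for $v(t-\tau,\mathbf x^0-e^{tS}\mathbf w,y-y')$, and write its terminal cost as $\Delta^2/\delta$. Shift its clock so that it runs on $[t,T+\tau]$ and is driven by $B$. Its factor process becomes $\mathbf X_u-e^{uS}\mathbf w$, where $\mathbf X_t=\mathbf x^0$.

Let $\eta\to0$. By the local constancy in Step 1, $\omega(\kappa,\kappa^{\hat\pi})\to0$ in $L^4$ on $[t,T]$, and the minimizing terminal target tends to $\hat g(\mathbf X_T)$ in $L^4$. Both limits are uniform in the control and in the translation. Let $(Y,Z)$ solve (2.1) for $\pi$ and the restriction of $\alpha$ to $[t,T]$. By (i), (2.4) and (2.3), we can fix $\eta$ so small that
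$$|y-J(\pi,\alpha)|+\|\beta-Z\|_2\le C(\Delta+\delta),\qquad I(\pi,\alpha)\le\mathbb E\int_t^{T+\tau}r(\kappa_u,\alpha_u,\beta_u)du+C(\Delta+\delta).$$
The total cost is therefore at least
$$I(\pi,\alpha)+\frac{\Delta^2}{2\delta}-C\delta\ \ge\ I(\pi,\alpha)+\frac{|y-J(\pi,\alpha)|^2}{C\delta}-C\delta.$$
This proves (iv) for $\psi_0$.

**Step 5.** Use $\beta=0$ in $v(T-\tau,\mathbf x-e^{TS}\mathbf w,y-y')$. Both the running cost and $|\mathcal Y_T-y|$ are at most $C\eta'$. As $\eta'\to0$, we have $X^1_T\to x_1$ in probability and $\mathbb P(\hat e(\mathbf x)\in\mathcal N_T(\mathbf X_T))\to1$. These limits are uniform in $\mathbf x$, because $\hat e$ is constant outside a bounded set. For small $\eta'$, (v) follows for $\psi_0$.

Finally, put $\psi:=\psi_0+\delta e^{cs}(1+|y|^2)$. The added term contributes to the left side of (3.3) the amount
$$\delta e^{cs}\big[c(1+|y|^2)+|z|^2-2y\cdot F\big].$$
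This is at least $\frac\delta2|z|^2$ for a suitable $c\le C$. All five properties follow. ∎

## 4 Reduction to a standard control problem

In this section $(t,x)=(0,0)$. Let $\mathcal Q_m$ be the space of polynomials of degree at most $m$ on $\mathbb R^N$. For $\phi,\Gamma\in\mathcal Q_m$ and $\zeta\in\mathcal Q_m^d$, define
$$L(\kappa,\phi,\Gamma,\zeta):=\inf_{y\in D,\,a\in A,\,z}\Big\{\Gamma(y)+z:\partial_y\zeta(y)+\tfrac12zz^\top:\partial_{yy}\phi(y)-F(\kappa,a,z)\cdot\partial_y\phi(y)+r(\kappa,a,z)\Big\}.\tag{4.1}$$
This function is upper semicontinuous, with values in $[-\infty,\infty)$.

The leader chooses a policy $\pi$ and square integrable progressive processes $\Gamma,\zeta$ with values in $\mathcal Q_m$ and $\mathcal Q_m^d$. Her state is $(X,\Phi)$, and her reward is $\mathcal J$:
$$\Phi_s=\phi+\int_0^s\Gamma_udu+\int_0^s\zeta_u\cdot dX_u,\qquad\mathcal J(\phi;\pi,\Gamma,\zeta):=\mathbb E\Big[\int_0^TL(\kappa^\pi_s,\Phi_s,\Gamma_s,\zeta_s)ds-\Phi_T\big(g(X_T,\xi)\big)\Big].\tag{4.2}$$
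Let $U_m(\phi)$ be the supremum of $\mathcal J$ over $(\pi,\Gamma,\zeta)$. Denote
$$K(\phi):=\{y\in D:\phi(y)\le0\},\qquad V^m:=\sup\Big\{\min_{y\in K(\phi)}y_0:\ \phi\in\mathcal Q_m,\ U_m(\phi)>0\Big\}.$$

**Theorem 4.1.** Let Assumption 2.1 hold.

(i) If $\mathcal J(\phi;\pi,\Gamma,\zeta)\ge0$, then $\mathbb V(\pi)\subset K(\phi)$.

(ii) Let $\varepsilon\in(0,1)$ and $m\ge C\varepsilon^{-3}$. For every policy $\pi$ there are $\phi\in\mathcal Q_m$, convex on $D$, and $(\Gamma,\zeta)$ such that
$$\mathcal J(\phi;\pi,\Gamma,\zeta)>0\qquad\text{and}\qquad\mathbb V(\pi)\subset K(\phi)\subset\mathbb V_\varepsilon(\pi).$$
In particular, $\mathbb V(\pi)$ is convex.

(iii) For such $\varepsilon$ and $m$, we have $V_\varepsilon-\varepsilon\le V^m\le V_0$. Consequently $V^m\uparrow V_0$.

**Proof.** (i) Let $(Y,Z)$ solve (2.1) for an arbitrary $\alpha$. By Itô's product rule, the drift of $\Phi_s(Y_s)$ plus $r(\kappa_s^\pi,\alpha_s,Z_s)$ equals the expression in braces in (4.1), evaluated at $(Y_s,\alpha_s,Z_s)$. The local martingale part is a martingale, since $Y$ is bounded and $\zeta$, $Z$ and $\sup_s|\Phi_s|$ are square integrable. Therefore
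$$\phi(J(\pi,\alpha))+\mathcal J(\phi;\pi,\Gamma,\zeta)\le I(\pi,\alpha).\tag{4.3}$$
Pass to the limit along sequences with $I\to0$.

(ii) **Step 1.** Take $\psi$ from Proposition 3.1, with $\delta$ small. Fix a smooth compactly supported $\chi:\mathbb R^N\to[0,1]$, equal to $1$ on the $1$-neighborhood of $D$. Let $M$ be the diameter of its support, and let $j:=\lceil\delta^{-2}\rceil$. We use Landau's kernel:
$$\rho_j(w):=c_j\Big(1-\frac{|w|^2}{M^2}\Big)^j,\qquad\int_{|w|\le M}\rho_j\,dw=1,\qquad\mathcal T\varphi(y):=\int\chi(y')\varphi(y')\rho_j(y-y')dy'.$$
Then $\mathcal T\varphi\in\mathcal Q_{2j}$, and $\mathcal T\varphi\ge0$ on $D$ whenever $\varphi\ge0$.

For $|w|\le M$ we have $\rho_j(w)\le Cj^{N/2}e^{-j|w|^2/M^2}$. So the second moment of the kernel on this ball is at most $C\delta^2$, and $\rho_j\le C\delta^4$ for $1\le|w|\le M$. Let $|\cdot|_*$ be the $L^1$ norm on the support of $\chi$. Integration by parts gives, on $D$ and for small $\delta$,
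$$\tfrac12\le\mathcal T1\le1,\qquad|\partial_y\mathcal T\varphi-\mathcal T\partial_y\varphi|\le C\delta^4|\varphi|_*,\qquad|\partial_{yy}\mathcal T\varphi-\mathcal T\partial_{yy}\varphi|\le C\delta^4(|\varphi|_*+|\partial_y\varphi|_*).\tag{4.4}$$
Evaluating at $(s,\mathbf X_s,\cdot)$, define
$$\Phi_s:=\mathcal T\psi,\qquad\Gamma_s:=\mathcal T(\partial_s+\mathcal G)\psi,\qquad\zeta_s:=\mathcal T\partial_{x_1}\psi.$$
These processes are square integrable and satisfy the dynamics in (4.2). On $D$ we have $\partial_{yy}\Phi_s\ge(\delta-C\delta^3)\mathrm{Id}>0$ and $|\Phi_s|+|\partial_y\Phi_s|\le C/\delta$.

**Step 2.** We bound the volatility of the barrier, uniformly in $\pi$. Fix $y$ in the support of $\chi$. By (3.1) with $z=0$, the process $\psi(s,\mathbf X_s,y)+Cs/\delta$ has nonnegative drift. It is nonnegative and bounded by $C/\delta$. Itô's formula for its square gives $\mathbb E\int_0^T|\partial_{x_1}\psi(s,\mathbf X_s,y)|^2ds\le C\delta^{-2}$. Integrating in $y$,
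$$\|\Theta\|_2\le C/\delta,\qquad\text{where }\Theta_s:=|\partial_{x_1}\psi(s,\mathbf X_s,\cdot)|_*.\tag{4.5}$$

**Step 3.** Let $\omega_s:=\omega(\kappa^\pi_s,\kappa^{\hat\pi}_s)$. Apply $\mathcal T$ to (3.1), with $a$ and $z$ fixed. By (4.4), (2.3) and $r\ge0$, the expression in braces in (4.1), at $(\kappa^\pi_s,\Phi_s,\Gamma_s,\zeta_s)$, is at least
$$\tfrac\delta4|z|^2-C\delta^3(1+|z|^2)-C\delta^4\Theta_s|z|-C\delta^{-1}\omega_s(1+|z|).$$
Minimizing over $z$, we get for small $\delta$
$$L(\kappa^\pi_s,\Phi_s,\Gamma_s,\zeta_s)\ge-C\big(\delta^3+\delta^7\Theta_s^2+\delta^{-1}\omega_s+\delta^{-3}\omega_s^2\big).$$
By (4.5) and $\|\omega\|_4\le\delta^2$, it follows that $\mathbb E\int_0^TL\,ds\ge-C\delta$. Proposition 3.1 (i) and (v) also give
$$\mathbb E\,\Phi_T(g(X_T,\xi))\le C\delta^{-1}\big(\mathbb E|g(X_T,\xi)-\hat g(\mathbf X_T)|^2+\delta^2\big)+C\delta\le C\delta.$$
Adding a constant to $\Phi$ does not change $L$. So $\phi:=\Phi_0-C_1\delta$ satisfies $\mathcal J(\phi;\pi,\Gamma,\zeta)>0$ for a suitable $C_1\le C$.

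**Step 4.** Let $y\in K(\phi)$. By Proposition 3.1 (iv) and the triangle inequality, for all $y'$,
$$\psi(0,\mathbf x^0,y')\ge\inf_\alpha\Big[I(\pi,\alpha)+\frac{|y-J(\pi,\alpha)|^2}{C\delta}\Big]-\frac C\delta|y-y'|^2-C\delta.$$
Apply $\mathcal T$ in the variable $y'$ and evaluate at $y$. Since $\Phi_0(y)\le C_1\delta$, the infimum is at most $C\delta$. Hence some $\alpha$ has $I(\pi,\alpha)\le C\delta$ and $|y-J(\pi,\alpha)|\le C\delta$. By Lemma 2.2, $y\in\mathbb V_{C\delta^{2/3}}(\pi)$. Choosing $\delta=\varepsilon^{3/2}/C$ gives (ii), with $2j\le C\varepsilon^{-3}$. The set $\mathbb V(\pi)$ is the intersection over $\varepsilon$ of the convex sets $K(\phi)$.

(iii) The upper bound follows from (i) and (2.2). For the lower bound, the polynomial in (ii) satisfies $\min_{K(\phi)}y_0\ge\inf_{\mathcal E_\varepsilon(\pi)}J_0-\varepsilon$. ∎

**Remark 4.2.** (i) The theorem produces policies. Any control with nonnegative reward in (4.2) contains a policy that guarantees $\min_{K(\phi)}y_0$. By the conditional version of (4.3), the continuation value $Y_s$ of every exact equilibrium lies in the promised set
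$$\Big\{y\in D:\ \Phi_s(y)+\mathbb E\Big[\int_s^TL\,du-\Phi_T(g(X_T,\xi))\,\Big|\,\mathcal F^0_s\Big]\le0\Big\}.$$

(ii) Although $L$ can equal $-\infty$, this causes no difficulty. For fixed $\varepsilon$ and $m$, the processes $\Phi$ constructed above stay in a compact subset, independent of $\pi$, of the open set $\{\partial_{yy}\phi>0\text{ on }D\}$. Take a smooth cutoff $\chi_0$, compactly supported in the open set and equal to $1$ on the compact one. Allow only the controls $\chi_0(\Phi)(\Gamma,\zeta)$ with $|\Gamma|,|\zeta|\le l$.

On the invariant set $\operatorname{supp}\chi_0$, the dynamics are then Lipschitz and the rewards are bounded and uniformly continuous. The usual finite dimensional HJB theory applies. On that set $L$ is continuous and $|L|$ grows at most like $1+|\Gamma|+|\zeta|^2$. Thus truncating our controls preserves $\mathcal J>0$ for large $l$, and (1.2) persists in the limit $l\to\infty$.

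## 5 Dynamic programming on the Wasserstein space

Let $\mathcal P_2$ be the set of laws on $\mathbb R^N$ with finite second moment, equipped with the distance $\mathcal W_1$. Write $\langle\varphi,\mu\rangle:=\int\varphi\,d\mu$ and $|\mu|_q:=\langle|p|^q,\mu\rangle^{1/q}$. The sets $\{|\mu|_2\le M\}$ are compact. By Lemma 2.3, the function (1.3) satisfies
$$V(t,x,\mu)=\sup_{\lambda\ge1}\ \sup_{\pi\text{ simple}}\langle h^\pi_\lambda(t,x,\cdot),\mu\rangle.\tag{5.1}$$
It is therefore lower semicontinuous on $[0,T]\times\mathbb R^d\times\mathcal P_2$, and $-C|\mu|_1\le V\le+\infty$.

We first introduce the multipliers. Let $\mathbf e_i$ be the unit vectors of $\mathbb R^N$. Let $\mathcal D(\kappa,a)\subset\mathbb R\times\mathbb R^{N\times d}$ be the closed convex hull of the points
$$\Big(f_i(\kappa,a')-f_i(\kappa,a),\ \ \mathbf e_i\big(b(\kappa,a')-b(\kappa,a)\big)^\top\Big),\qquad a'=(a^{-i},a_i'),\quad a'_i\in A_i,\quad1\le i\le n.$$
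These sets are compact, contain $0$, and depend uniformly continuously on $(\kappa,a)$ in the Hausdorff distance. Moreover,
$$r(\kappa,a,z)=\max_{\theta=(\theta^0,\theta^1)\in\mathcal D(\kappa,a)}\big(\theta^0+\theta^1:z\big).\tag{5.2}$$
Denote
$$\sigma(\kappa,p,a,\theta):=p\,b(\kappa,a)^\top+\theta^1,\qquad\ell(\kappa,p,a,\theta):=p\cdot f(\kappa,a)+\theta^0.$$

A *multiplier at $\kappa$* is a Borel map $\theta(p,a)\in\lambda\mathcal D(\kappa,a)$, for some constant $\lambda$, which is locally Lipschitz in $p$, uniformly in $a$. Let $\mathcal U_t$ be the set of $\mathbb F^t$-progressive pairs $(\alpha^0,\theta)$ in which $\theta_s$ is a multiplier at $\kappa_s=(s,X_s,\alpha^0_s)$. We require that $\lambda$ be a deterministic constant, and that the local Lipschitz constants be locally bounded processes.

Enlarge the probability space by a pair $(P_t,\upsilon)$, independent of $B$, with law $\mu\otimes\mathrm{Unif}[0,1]$. Let $\mathcal A^*_t$ be the set of $A$-valued processes progressive for $\mathbb F^t$ enlarged by this pair. For $(\alpha^0,\theta)\in\mathcal U_t$ and $\alpha\in\mathcal A_t^*$, let
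$$dP_s=\sigma\big(\kappa_s,P_s,\alpha_s,\theta_s(P_s,\alpha_s)\big)dB_s,\qquad\mu_s:=\mathcal L(P_s\mid\mathcal F^t_s).\tag{5.3}$$
Write $\ell_s$ for $\ell$ at the same arguments.

Since $|\sigma|\le C(\lambda+|p|)$, this equation is well posed. Conditionally on $(P_t,\upsilon)$, all moments of $\sup_s|P_s|/(1+|P_t|)$ are bounded, uniformly in $\alpha$. By Minkowski's inequality, so are all moments of $|\mu_s|_2$.

A *test function* is a polynomial in finitely many functionals $\langle\phi(t,x,\cdot),\mu\rangle$. Here $\phi\in C^{1,2}$, and $\phi$ and these derivatives are bounded by a polynomial in $|x|$ times $(1+|p|)^{2-j}$, where $j$ is the number of derivatives in $p$. Using the Lions derivatives [3], define
$$\begin{aligned}\mathbb H\varphi(t,x,\mu):=\tfrac12\Delta_x\varphi+\sup_{a_0,\theta}\inf_\gamma\Big\{&\iint\Big[\ell+\sigma:\partial_x\partial_\mu\varphi(p)+\tfrac12\sigma\sigma^\top:\partial_p\partial_\mu\varphi(p)\Big]\gamma(p,da)\mu(dp)\\&+\tfrac12\iint\bar\sigma(p)\bar\sigma(p')^\top:\partial_{\mu\mu}\varphi(p,p')\,\mu(dp)\mu(dp')\Big\}.\end{aligned}$$
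The supremum is over $a_0\in A_0$ and multipliers $\theta$ at $\kappa=(t,x,a_0)$. The infimum is over probability kernels $\gamma$ from $\mathbb R^N$ to $A$. The functions $\ell,\sigma$ are evaluated at $(\kappa,p,a,\theta(p,a))$, and $\bar\sigma(p):=\int\sigma\,\gamma(p,da)$. Our equation is
$$\partial_tU+\mathbb HU=0,\qquad U(T,x,\mu)=\sup_{e\in E}\int p\cdot g(x,e)\,\mu(dp).\tag{5.4}$$

**Definition 5.1.** A lower semicontinuous function $U:[0,T]\times\mathbb R^d\times\mathcal P_2\to(-\infty,\infty]$ is a *viscosity supersolution* of (5.4) if:

- $U/(1+|\mu|_1)$ is bounded below;
- $U(T,\cdot)$ dominates the terminal value in (5.4);
- $\partial_t\varphi+\mathbb H\varphi\le0$ at $(t,x,\mu)$ whenever $\varphi$ is a test function and $U-\varphi$ attains a finite global minimum there, with $t<T$.

**Theorem 5.2.** Let Assumption 2.1 hold.

(i) For $0\le t<s<T$,
$$V(t,x,\mu)=\sup_{(\alpha^0,\theta)\in\mathcal U_t}\ \inf_{\alpha\in\mathcal A^*_t}\mathbb E\Big[\int_t^s\ell_u\,du+V(s,X_s,\mu_s)\Big].\tag{5.5}$$

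(ii) $V$ is the smallest viscosity supersolution of (5.4), and $V_0=V(0,0,\delta_{\mathbf e_0})$.

The last identity is (2.2). For the rest we use Fan's minimax theorem [6] in the following form. Let the functions $\Psi(\cdot,\alpha)$ be concave and upper semicontinuous on a compact convex set. Suppose that every convex combination of two of them dominates a third. Then $\max_q\inf_\alpha\Psi(q,\alpha)=\inf_\alpha\max_q\Psi(q,\alpha)$.

### 5.1 The lower bound and the supersolution property

**Lemma 5.3.** The inequality $\ge$ holds in (5.5).

**Proof.** Fix $(\alpha^0,\theta)\in\mathcal U_t$, with constant $\lambda$. Fix a real number $c$ strictly below the corresponding infimum in (5.5). We show that $V(t,x,\mu)\ge c$.

**Step 1.** Let $(\pi_j)$ be a dense sequence of simple policies at time $s$, and put
$$W_k(x',\nu):=\max_{j\le k}\langle h_k^{\pi_j}(s,x',\cdot),\nu\rangle.$$
By Lemma 2.3, $W_k$ is $C$-Lipschitz in $\nu$ and increases to $V(s,\cdot)$. We claim that for some $k\ge\lambda$,
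$$\inf_{\alpha\in\mathcal A_t^*}\mathbb E\Big[\int_t^s\ell_udu+W_k(X_s,\mu_s)\Big]>c.\tag{5.6}$$

Note that $V(s,x',\delta_0)\in\{0,\infty\}$. If $V(s,X_s,\delta_0)=\infty$ with positive probability, then $\mathbb EW_k(X_s,\delta_0)\to\infty$. The claim then follows from $W_k(x',\nu)\ge W_k(x',\delta_0)-C|\nu|_1$.

Otherwise, almost surely, $0\le V(s,X_s,\nu)-W_k(X_s,\nu)\le C|\nu|_1$ for all $\nu$. By equicontinuity, the supremum $\varepsilon_{k,M}$ of this difference over $\{|\nu|_2\le M\}$ tends to zero as $k\to\infty$. It is bounded by $CM$, and
$$\mathbb E\big[V(s,X_s,\mu_s)-W_k(X_s,\mu_s)\big]\le\mathbb E\varepsilon_{k,M}+\frac CM\mathbb E|\mu_s|_2^2.$$
Taking $M$ large and then $k$ large makes this small uniformly in $\alpha$. This proves (5.6).

**Step 2.** Consider the $\mathcal F^t_s$-measurable probability vectors $q=(q_1,\dots,q_k)$. They form a weakly compact convex subset of $L^2$. Define
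$$\Psi(q,\alpha):=\mathbb E\Big[\int_t^s\ell_udu+\sum_{j\le k}q_j\,h_k^{\pi_j}(s,X_s,P_s)\Big].$$
This is affine and weakly continuous in $q$, and its maximum over $q$ is the expectation in (5.6). Two controls in $\mathcal A^*_t$ can be mixed in any proportion by splitting the range of $\upsilon$, and $\Psi$ mixes accordingly. By the minimax theorem, there is $q$ with $\Psi(q,\alpha)>c$ for all $\alpha$.

**Step 3.** For small $\eta>0$, define a policy $\pi$ at time $t$ as follows. Use $\alpha^0$ until time $s+\eta$. Use $B_{s+\eta}-B_s$ to draw an index $\mathsf j$ whose conditional law given $\mathcal F^t_s$ is $q$. From time $s+\eta$ on, use the simple policy $\pi_{\mathsf j}$.

Choose controls $\alpha^p$ that are $\eta$-optimal for $h^\pi_k(t,x,p)$. Since $J$ is bounded, we can take $p\mapsto\alpha^p$ constant on the cells of a countable Borel partition. Then $\alpha:=\alpha^{P_t}$ belongs to $\mathcal A_t^*$. Let $(Y,Z)$ be the corresponding solution of (2.1), and let $r_u:=r(\kappa^\pi_u,\alpha_u,Z_u)$.

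On $[t,s]$ the drift of $P\cdot Y$ is $-P\cdot f+\theta^1:Z$. By (5.2) and $k\ge\lambda$,
$$\mathbb E\Big[\int_t^s\ell_udu+P_s\cdot Y_s\Big]\le\mathbb E\Big[P_t\cdot Y_t+k\int_t^sr_udu\Big].$$
Also $\mathbb E[P_s\cdot(Y_s-Y_{s+\eta})]=\mathbb E[P_s\cdot\int_s^{s+\eta}F\,du]=O(\sqrt\eta)$. Conditioning on the past at time $s+\eta$ gives
$$\mathbb E\Big[P_s\cdot Y_{s+\eta}+k\int_{s+\eta}^Tr_udu\Big]\ge\mathbb E\,h_k^{\pi_{\mathsf j}}(s+\eta,X_{s+\eta},P_s).$$
Combine these estimates with $r\ge0$ and Lemma 2.3 (iii):
$$V(t,x,\mu)+\eta\ge\mathbb E\Big[P_t\cdot Y_t+k\int_t^Tr_udu\Big]\ge\Psi(q,\alpha)-o(1)\ge c-o(1).$$
Let $\eta\to0$. ∎

**Lemma 5.4.** $V$ is a viscosity supersolution of (5.4).

**Proof.** Only the differential inequality remains to be checked. Let $V-\varphi$ attain a finite global minimum at $(t,x,\mu)$, with $t<T$. Fix $a_0$ and a multiplier $\theta$ at $(t,x,a_0)$, with constant $\lambda$. Let $\theta_u(p,a)$ be the Euclidean projection of $\theta(p,a)$ onto $\lambda\mathcal D((u,X_u,a_0),a)$. Then $(a_0,\theta_\cdot)\in\mathcal U_t$, and Lemma 5.3 gives
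$$\inf_{\alpha\in\mathcal A^*_t}\mathbb E\Big[\int_t^s\ell_udu+\varphi(s,X_s,\mu_s)-\varphi(t,x,\mu)\Big]\le0.\tag{5.7}$$
For each linear functional entering $\varphi$, integrate Itô's formula over $(P_t,\upsilon)$:
$$\begin{aligned}d\langle\phi(u,X_u,\cdot),\mu_u\rangle={}&\mathbb E\big[\partial_t\phi+\tfrac12\Delta_x\phi+\sigma:\partial_{px}\phi+\tfrac12\sigma\sigma^\top:\partial_{pp}\phi\mid\mathcal F^t_u\big]du\\&+\mathbb E\big[\partial_x\phi+\sigma^\top\partial_p\phi\mid\mathcal F^t_u\big]\cdot dB_u.\end{aligned}$$

In these integrands and in $\ell_u$, replace $(u,X_u,P_u,\theta_u)$ by $(t,x,P_t,\theta)$. As $u\downarrow t$, the error in each conditional expectation tends to zero in every $L^q$, uniformly in $\alpha$. This follows from continuity uniform in $a$, the conditional moment bounds, Minkowski's inequality, and dominated convergence in $P_t$.

Given $\mathcal F^t_u$, the law of $(P_t,\alpha_u)$ has the form $\mu(dp)\gamma_u(p,da)$. Apply the finite dimensional Itô formula to the polynomial defining $\varphi$, divide (5.7) by $s-t$, and let $s\downarrow t$. We obtain $\partial_t\varphi+\frac12\Delta_x\varphi+\inf_\gamma\{\cdots\}\le0$, with the braces as in $\mathbb H$. Take the supremum over $(a_0,\theta)$. ∎

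### 5.2 Minimality and the upper bound

The Legendre transform of the barrier provides the multipliers that we need.

**Lemma 5.5.** Fix $t<T$, $x$, $\pi$, $\lambda\ge1$ and $\delta\in(0,1)$, and take $k,\hat\kappa,\hat g$ from Proposition 3.1. There are a smooth function $H(s,\mathbf x,p)$ and a Borel map $\theta^*(s,\mathbf x,p,a)\in\lambda\mathcal D(\hat\kappa(s,\mathbf x),a)$ such that
$$H(t,\mathbf x^0,p)\ge h^\pi_\lambda(t,x,p)-C\lambda\delta(1+|p|^2),\qquad H(T,\mathbf x,p)\le p\cdot\hat g(\mathbf x),\tag{5.8}$$
and, for all $s<T$ and $a\in A$, with $\sigma,\ell$ evaluated at $(\hat\kappa,p,a,\theta^*)$,
$$(\partial_s+\mathcal G)H+\sigma:\partial_{px_1}H+\tfrac12\sigma\sigma^\top:\partial_{pp}H+\ell\ge0.\tag{5.9}$$
The function $H$ is bounded above and obeys the growth bounds for test functions, uniformly in $\mathbf x$. On compact sets of $(s,\mathbf x,p)$, the map $\theta^*$ is Lipschitz in $p$, uniformly in $a$.

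**Proof.** Let $H^0:=\min_y[p\cdot y+\lambda\psi]$. By Proposition 3.1 (ii), the minimizer $y^*$ is unique and smooth, satisfies $p=-\lambda\partial_y\psi$, and is $O(1+|p|)$. At $y^*$,
$$\partial_pH^0=y^*,\qquad\partial_{(s,\mathbf x)}H^0=\lambda\partial_{(s,\mathbf x)}\psi,\qquad\partial_{pp}H^0=-(\lambda\partial_{yy}\psi)^{-1},$$
$$\partial_{p\mathbf x}H^0=-(\partial_{yy}\psi)^{-1}\partial_{y\mathbf x}\psi,\qquad\partial_{\mathbf{xx}}H^0=\lambda\big[\partial_{\mathbf{xx}}\psi-\partial_{\mathbf xy}\psi(\partial_{yy}\psi)^{-1}\partial_{y\mathbf x}\psi\big].$$
These formulas give the growth bounds, and the choice $y=0$ bounds $H^0$ above. Completing the square, we find for every matrix $\sigma$ that
$$(\partial_s+\mathcal G)H^0+\sigma:\partial_{px_1}H^0+\tfrac12\sigma\sigma^\top:\partial_{pp}H^0=\min_z\big\{\sigma:z+\lambda\mathcal M^z\psi\big\}.\tag{5.10}$$

Let $Q(\theta)$ be the left side of (5.9), with $H^0$ and $\theta$ in place of $H$ and $\theta^*$. By (5.10),
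$$Q(\theta)=\min_z\big\{\lambda\mathcal M^z\psi-\lambda F(\hat\kappa,a,z)\cdot\partial_y\psi+\theta^0+\theta^1:z\big\}.$$
The expression in braces is convex in $z$ and affine in $\theta$. The minimax theorem, (5.2) and (3.1) yield $\max_{\lambda\mathcal D}Q\ge0$.

The function $Q$ is a concave quadratic polynomial. Its coefficients are locally Lipschitz in $p$, uniformly in $a$. Choose $\delta'>0$ with $\delta'|\theta|^2\le\delta$ on all the sets $\lambda\mathcal D$, and let $\theta^*$ maximize $Q(\theta)-\delta'|\theta|^2$ on $\lambda\mathcal D(\hat\kappa,a)$. This set does not depend on $p$. By strong concavity, $\theta^*$ is unique, Borel, and Lipschitz as claimed. Moreover $Q(\theta^*)\ge-\delta$.

Now set $H:=H^0-C\lambda\delta-\delta(T-s)$. Then (5.9) holds, and (5.8) follows from Proposition 3.1 (iv) and (v). ∎

**Lemma 5.6.** If $U$ is a viscosity supersolution and $H$ is as in Lemma 5.5, then $\langle H(s,\mathbf x,\cdot),\nu\rangle\le U(s,x_1,\nu)$ for all $(s,\mathbf x,\nu)$.

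**Proof.** Let $H^\varepsilon:=H-\varepsilon e^{c(T-s)}(1+|\mathbf x|^2+|p|^2)$. Since $|\sigma|\le C(\lambda+|p|)$, we can choose $c$, independent of $\varepsilon$, so that $H^\varepsilon$ satisfies (5.9) with right side $\varepsilon$.

The function $U(s,x_1,\nu)-\langle H^\varepsilon(s,\mathbf x,\cdot),\nu\rangle$ is lower semicontinuous, because $-H^\varepsilon$ is continuous and bounded below. Its sublevel sets are bounded in $|\mathbf x|$ and $|\nu|_2$, hence compact. Suppose that its infimum is negative. It is then attained at some $(\bar s,\bar{\mathbf x},\bar\nu)$, and $\bar s<T$ by (5.8).

Since $U$ does not depend on $x_2,\dots,x_k$, the derivatives of $\langle H^\varepsilon,\bar\nu\rangle$ in these variables vanish at the minimum. So $\langle\mathcal GH^\varepsilon,\bar\nu\rangle=\frac12\langle\Delta_{x_1}H^\varepsilon,\bar\nu\rangle$ there. Use the test function
$$\varphi(s,x',\nu):=\langle H^\varepsilon(s,(x',\bar x_2,\dots,\bar x_k),\cdot),\nu\rangle,$$
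for which $\partial_\mu\varphi=\partial_pH^\varepsilon$ and $\partial_{\mu\mu}\varphi=0$.

In $\mathbb H$, choose $a_0=\hat a(\bar s,\bar{\mathbf x})$ and $\theta=\theta^*(\bar s,\bar{\mathbf x},\cdot,\cdot)$. Integrating the strict form of (5.9) against any $\gamma(p,da)\bar\nu(dp)$ gives $\partial_t\varphi+\mathbb H\varphi\ge\varepsilon$. This contradicts Definition 5.1. Hence $\langle H^\varepsilon,\nu\rangle\le U$, and we let $\varepsilon\to0$. ∎

**Proof of Theorem 5.2.** Let $U$ be a viscosity supersolution and $t<T$. By Lemma 5.6 and (5.8),
$$U(t,x,\mu)\ge\langle h_\lambda^\pi(t,x,\cdot),\mu\rangle-C\lambda\delta(1+|\mu|_2^2).$$
Let $\delta\to0$ and use (5.1) to get $U\ge V$. At $t=T$ this inequality holds by definition. Together with Lemma 5.4, this proves (ii).

For (i), take $\alpha^0_u:=\hat a(u,\mathbf X_u)$ and $\theta_u:=\theta^*(u,\mathbf X_u,\cdot,\cdot)$, which form an element of $\mathcal U_t$. For every $\alpha\in\mathcal A^*_t$, Itô's formula and (5.9), followed by Lemma 5.6 with $U=V$, give
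$$\langle H(t,\mathbf x^0,\cdot),\mu\rangle\le\mathbb E\Big[\int_t^s\ell_udu+H(s,\mathbf X_s,P_s)\Big]\le\mathbb E\Big[\int_t^s\ell_udu+V(s,X_s,\mu_s)\Big].$$
By (5.8) and (5.1), the inequality $\le$ in (5.5) follows. The reverse inequality is Lemma 5.3. ∎

**Remark 5.7.** We have $V(t,x,\cdot)=+\infty$ exactly when some policy leaves the followers without $\varepsilon$-equilibria for some $\varepsilon>0$. This cannot happen if every static game has approximate equilibria, that is, if $\inf_ar(\kappa,a,z)=0$ for all $(\kappa,z)$. Indeed, at $p=0$ we have $\partial_y\psi(y^*)=0$. So (3.1), and (5.10) with $\sigma=0$, show that $H^0(s,\mathbf X_s,0)$ is a submartingale. Proposition 3.1 (iv) and (v) then give $\inf_\alpha I(\pi,\alpha)\le C\delta$ for every $\delta$.

## 6 Application to the principal-agent problem

The model of [13, Section 4] has $E=\mathbb R^n$, with terminal utilities of the form $g_0(x-\sum_ie_i)$ for the principal and $g_i(e_i)$ for agent $i$. To include participation constraints, let $G:D\to(-\infty,\infty]$ be lower semicontinuous, and set
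$$V_G:=\sup_\pi\min_{\mathbb V(\pi)}G,\qquad V^m_G:=\sup\Big\{\min_{K(\phi)}G:\ \phi\in\mathcal Q_m,\ U_m(\phi)>0\Big\}.$$
Given reservation utilities $R\in\mathbb R^n$, let $\mathcal E_\varepsilon(\pi,R)$ consist of the $\varepsilon$-equilibria with $J_i\ge R_i-\varepsilon$ for all $i\ge1$. The principal's value in [13] is
$$V_0(R):=\lim_{\varepsilon\to0}\ \sup_{\pi:\,\xi\in L^2,\ \mathcal E_\varepsilon(\pi,R)\ne\emptyset}\ \inf_{\alpha\in\mathcal E_\varepsilon(\pi,R)}J_0(\pi,\alpha).$$

**Theorem 6.1.** Let Assumption 2.1 hold.

(i) $V_G^m\uparrow V_G$. The value $V_G$ is approached by policies from (4.2) whose payment $\xi$ is finitely valued and approximately minimizes $e\mapsto\Phi_T(g(X_T,e))$, in expectation.

(ii) Assume, as in [13, Theorem 4.3], that $\mathcal E_\varepsilon(\pi,R)\neq\emptyset$ for all $\varepsilon>0$ and all policies with $\xi\in L^2$. Let $G(y):=y_0$ if $y_i\ge R_i$ for all $i\ge1$, and $G(y):=\infty$ otherwise. Then
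$$V_0(R)=V_G=\sup_{q\in[0,\infty)^n}\big[V(0,0,\delta_{(1,-q)})+q\cdot R\big].$$

**Proof.** (i) By compactness and lower semicontinuity, $\inf_{\mathbb V_\varepsilon(\pi)\cap D}G\uparrow\min_{\mathbb V(\pi)}G$ as $\varepsilon\downarrow0$. The convergence follows from Theorem 4.1 (i) and (ii). In (4.2), $\xi$ enters only through $\Phi_T(g(X_T,\xi))$. Minimizing this over a large finite part of a dense sequence in $E$ preserves $\mathcal J>0$.

(ii) By (i), requiring $\xi\in L^2$ does not change $V_G$. The first equality then follows in the same way as (2.2). Since $\mathbb V(\pi)$ is compact and convex, the minimax theorem gives
$$\min_{\mathbb V(\pi)}G=\sup_{q\in[0,\infty)^n}\big[h^\pi(0,0,(1,-q))+q\cdot R\big].$$
Take the supremum over $\pi$. ∎

Part (i) also covers a principal who wants all agents to participate in every equilibrium. Take $G(y)=y_0$ when $y_i>R_i$ for all $i\ge1$, and $G(y)=\min_{y'\in D}y'_0$ otherwise. The construction of the payment by a terminal optimization is in the spirit of [13, Remark 6.11], although the function being optimized is different.

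## 7 Some examples

The first example shows that the degree in Theorem 4.1 (ii) must grow like a power of $1/\varepsilon$. We do not know the best exponent.

**Example 7.1.** Let $n=2$, $T=1$, $b=0$ and $g=0$. Only the second follower has a choice, with $A_2=\{1,\dots,k\}$, $k\ge3$, and
$$f(a_2)=\big(\cos(2\pi a_2/k),\ \sin(2\pi a_2/k),\ 0\big).$$
He is indifferent, so every control is an equilibrium. The set value is the regular $k$-gon inscribed in the unit circle of the plane $\{y_2=0\}$.

Suppose that $\mathbb V\subset K(\phi)\subset\mathbb V_\varepsilon$, with $\phi\in\mathcal Q_m$ and $\varepsilon<1-\cos(\pi/k)$. Then $\phi\le0$ at the vertices, and $\phi>0$ at the midpoints of the arcs between them. On the circle, $\phi$ is thus a nonconstant trigonometric polynomial of degree at most $m$ with at least $2k$ critical points. Hence $m\ge k$. Since the bounds of the coefficients do not depend on $k$, the exponent $3$ cannot be replaced by any number below $1/2$.

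The second example shows that $V$ is in general nonlinear in $\mu$, even when the drift is not controlled.

**Example 7.2.** Let $b=0$ and $g=0$, let the action sets be finite, and let $f=f(a_0,a)$. Assume that for each $a_0$ the static game $f(a_0,\cdot)$ has a nonempty set $\mathrm{NE}(a_0)$ of pure equilibria. Here $r$ does not depend on $z$, so
$$h^\pi_\lambda(t,x,p)=\mathbb E\int_t^T\min_a\big[p\cdot f(\alpha^0_s,a)+\lambda r(\alpha^0_s,a)\big]ds.$$
Letting $\lambda\to\infty$ and optimizing over $\pi$, we obtain
$$V(t,x,\mu)=(T-t)\max_{a_0}\int\min_{a\in\mathrm{NE}(a_0)}p\cdot f(a_0,a)\ \mu(dp).$$
For $t<T$, this is strictly smaller than $\int V(t,x,\delta_p)\mu(dp)$ unless one action $a_0$ is optimal for $\mu$-almost every $p$.
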